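# Limits of Empirical Likelihood for Additive Models with Covariates on Finitely Many Parallel Lines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Otsu (2011) obtained chi-square limits for plug-in empirical likelihood in additive mean, generalized mean, and quantile regression, assuming a positive joint density for the covariates. This paper finds how far these results extend when the $d$ covariates lie on $N$ wrapped parallel lines, so that any two of them have maximal correlation one. The components are twice continuously differentiable, and the design and error distributions satisfy standard regularity conditions along the lines. For every identified configuration of lines, we derive a lower bound on the length of confidence intervals for the hardest component. We also construct a first stage estimator for which empirical likelihood is valid, outside finitely many points, at every larger vanishing order of length. For almost every configuration, the components are identified if and only if $N\ge d$, but all the usual undersmoothing bandwidths can deliver valid intervals of oracle order if and only if $N\ge\max\{4,d+1\}$. Even then, the series least squares first stage can produce a scaled chi-square limit.

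## 1 Introduction

A main attraction of additive regression is that inference on one component can proceed as if the others were known. Otsu (2011) developed an empirical likelihood version of this oracle property for three models: mean regression, mean regression with a known link, and quantile regression. His statistics insert the series estimators of Horowitz and Mammen (2004) and Horowitz and Lee (2005) into local estimating equations, following Chen and Qin (2000). His bandwidth conditions, $nh\to\infty$ and $nh^5\to0$, are those of univariate regression. The covariates, however, must have a joint density bounded away from zero on a cube.

This paper asks how much survives without a joint density, if the first stage may be replaced by any estimator. We study covariates supported on $N$ lines parallel to the diagonal of the cube and wrapped at its faces, and obtain three results.

First, we find the optimal rate $r_n$ for every identified configuration of lines, in all three models. No first stage gives valid intervals of length $O_p((nh)^{-1/2})$ for all components unless $nhr_n^2$ is bounded. One first stage does so, outside finitely many points, whenever $nh\to\infty$ and $nhr_n^2\to0$.

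Second, for almost every configuration, $r_n$ has the oracle order $n^{-2/5}$ exactly when $N\ge\max\{4,d+1\}$. Thus, for $d\ge3$, identification takes $d$ lines and the full range of bandwidths takes exactly one more. This is our main result.

Third, in a Gaussian example with tuning parameters that Otsu allows, his statistic converges to $G\chi_1^2$ with $G>1$ at or above this threshold, and diverges for generic identified designs below it. These designs violate his assumptions, so the example does not contradict his theorems.

Oracle results for additive models go back to Stone (1985); see also Horowitz, Klemelä and Mammen (2006). The weakest design conditions we know of are those of Wahl (2014) and Gregory, Mammen and Wahl (2021). They require a positive angle between the space of the component of interest and that of the other components. Guo and Zhang (2019) studied the associated eigenvalue conditions. A vanishing angle is a form of concurvity (Buja, Hastie and Tibshirani, 1989), and Jiang, Fan and Fan (2010) studied the related case of highly correlated covariates. The angle is zero for every design in this paper, including those on which we attain the oracle rate.

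The closest technical precedent is boxcar deconvolution. Johnstone and Raimondo (2004) showed that its rates depend on Diophantine approximation, and our case $N=d=2$ has the same small denominators. For general $N$ and $d=2$, our variance sums up to frequency $J$ are comparable to those of multichannel deconvolution. De Canditiis and Pensky (2006) and Pensky and Sapatinas (2011) bounded such sums by $J^{1+1/(N-1)}\log J$ for badly approximable parameters, which does not reveal a threshold. For $d\ge3$, the small denominators become least singular values of matrices with entries on the unit circle. General bounds such as those of Rudelson and Vershynin (2009) give no negative moments at a fixed matrix size, so we prove the estimates we need.

Section 2 introduces the designs and gives the lower bound. Section 3 attains it, Section 4 derives the threshold, and Section 5 treats the least squares first stage. Section 6 concludes. The Appendix lists the assumptions and gives the proofs.

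## 2 Lower Bound for Designs on Parallel Lines

Let $d\ge2$ and $M(x)=\mu+m_1(x^1)+\cdots+m_d(x^d)$, where $\int_{-1}^1m_j=0$. We observe an i.i.d. sample $\{Y_i,X_i\}_{i=1}^n$ from one of the models

$$Y=F(M(X))+U,\quad E[U|X]=0,\qquad\text{or}\qquad Y=M(X)+U,\quad \Pr\{U\le0|X\}=\tau .$$

Here $F$ is the identity or another known link, and $\tau\in(0,1)$.

Let $\langle v\rangle\in[-1,1)$ denote $v$ modulo 2. Given offsets $\omega=(\omega_{lj})\in[-1,1)^{N\times d}$, the $l$-th line is

$$\xi_l(t)=(\langle t+\omega_{l1}\rangle,\ldots,\langle t+\omega_{ld}\rangle),\qquad t\in[-1,1).$$

Each line is a union of finitely many segments in the cube, and we take the lines to be distinct. Let $\Pi$ be the law of $\xi_l(t)$ when $l$ and $t$ are independent and uniform, and let $\|\cdot\|$ be the $L_2(\Pi)$ norm. We consider covariates having a density with respect to $\Pi$. For example, they may be the phases of $d$ cycles with a common period, whose lags differ across $N$ strata.

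For each integer $k\ne0$, define the $N\times d$ matrix $V_k=(e^{\mathrm i\pi k\omega_{lj}})$ and put $A_k=V_k^*V_k/N$. Parseval's identity on each line gives

$$\Big\|c_0+\sum_{j=1}^d\sum_{k\ne0}c_{kj}e^{\mathrm i\pi kx^j}\Big\|^2=|c_0|^2+\sum_{k\ne0}c_k^*A_kc_k,\qquad c_k=(c_{k1},\ldots,c_{kd})'. \tag{1}$$

Hence the components are identified under $\Pi$ if and only if every $A_k$ is invertible. We then call $\omega$ *identified*. This requires $N\ge d$. For identified $\omega$, define

$$S(J)=\sum_{k=1}^J\operatorname{tr}A_k^{-1},\qquad r_n=\max_{J\ge1}\min\Big\{J^{-2},\sqrt{S(J)/n}\Big\}. \tag{2}$$

Then $r_n\to0$. Since $\operatorname{tr}A_k=d$, we have $S(J)\ge dJ$, and so $r_n\ge cn^{-2/5}$ for some $c>0$.

For the lower bound, fix a law of $X$ with a bounded density with respect to $\Pi$. Let $U$ be independent of $X$ and normal with unit variance, centered as the model requires. Let $\mathcal P_0$ be the resulting family of distributions as $M$ ranges over Assumption 2 in Appendix A.1. Throughout, $\alpha\in(0,1/2)$ is fixed.

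**Theorem 2.1.** *Let $\omega$ be identified, $x^1,\ldots,x^d\in[-1,1]$, and $b_n>0$. In any of the three models, suppose that confidence sets $C_{n,j}$ satisfy*

$$\liminf_{n\to\infty}P\{m_j(x^j)\in C_{n,j}\}\ge1-\alpha,\qquad \operatorname{diam}C_{n,j}=O_p(b_n),$$

*for each $P\in\mathcal P_0$ and each $j$. Then $r_n=O(b_n)$. The same conclusion holds if estimators of all the $m_j(x^j)$ have error $O_p(b_n)$ for each $P\in\mathcal P_0$.*

**Remark 2.1** (Fixed distributions)**.** The hypothesis involves no uniformity in $P$. The bound therefore applies to limit theorems for a fixed distribution, such as those of Otsu (2011). Also, the design density may vanish on parts of the lines, so unwrapped parallel segments are covered.

**Remark 2.2** (Zero angle)**.** By Dirichlet's approximation theorem, $V_k$ comes arbitrarily close to the matrix of ones. Along such $k$, the correlation under $\Pi$ between $\cos\pi kX^j$ and $\cos\pi kX^{j'}$ tends to one. No finite number of lines restores the angle condition.

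## 3 Empirical Likelihood Attaining the Bound

We describe inference on $m_1(x^1)$; the other components are symmetric. Given first stage estimators $\tilde\mu$ and $\tilde m_j$, the statistics of Otsu (2011) can be written as

$$\ell(a)=2\sup_\lambda\sum_{i=1}^n\log(1+\lambda g_i(a)),\qquad g_i(a)=W_i\,\psi\Big(Y_i,\ a+\tilde\mu+\sum_{j\ge2}\tilde m_j(X_i^j)\Big).$$

The supremum is over those $\lambda$ for which all the logarithms are defined. The score is $\psi(y,v)=\{y-F(v)\}F'(v)$ for the mean models and $\psi(y,v)=\tau-I\{y\le v\}$ for the quantile model.

Let $z_i=(X_i^1-x^1)/h$ and $K_i=K(z_i)$. The non-identity link and quantile cases use $W_i=K_i$. The identity link case uses local linear weights, which up to an irrelevant common factor are

$$W_i=K_i(1-\hat\gamma z_i),\qquad\hat\gamma=\sum_iK_iz_i\Big/\sum_iK_iz_i^2 .$$

With $B$ the bound on $|m_1|$ in Assumption 2, the confidence set is

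$$ELCI_\alpha=\{a\in[-B,B]:\ell(a)\le\chi^2_{1,1-\alpha}\}.$$

We change only the first stage. The lines are treated as known, since one observation on a line determines it. Cut the segments into cells with lengths of exact order $n^{-1/2}$, and define a function $\hat M$ that is constant on each cell:

- In the mean models, $\hat M=\Psi(\bar Y)$, where $\bar Y$ is the cell average. The function $\Psi$ has bounded first and second derivatives and equals $F^{-1}$ on $F([-B_1,B_1])$, with $B_1=(d+1)B$.
- In the quantile model, $\hat M$ is the sample $\tau$-quantile of the cell, truncated to $[-B_1-1,B_1+1]$.

Set $\hat M=0$ on empty cells. Binning of this kind was used for median regression by Brown, Cai and Zhou (2008).

Let $J_n$ be the largest integer strictly below $r_n^{-1/2}$. Let $\chi$ be an even, infinitely differentiable function supported on $[-1,1]$, with $0\le\chi\le1$ and $\chi(0)=1$. Define

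$$\begin{gathered}w_{j,v}(\xi_l(t))=\sum_{1\le|k|\le J_n}\chi(k/J_n)\,e^{\mathrm i\pi k(v-t)}(A_k^{-1}V_k^*)_{jl},\\ \tilde m_j(v)=\int w_{j,v}\hat M\,d\Pi,\qquad\tilde\mu=\int\hat M\,d\Pi .\end{gathered}\tag{3}$$

Call $x^1\in(-1,1)$ *regular* if the $N$ points of the lines with first coordinate $x^1$ lie in the open cube. All but finitely many points are regular. Let $\mathcal P$ be the class of distributions satisfying Assumptions 1–3.

**Theorem 3.1.** *Let $\omega$ be identified, let Assumptions 1–4 in Appendix A.1 hold, and use the first stage (3). In each of the three models, the following hold uniformly over $\mathcal P$.*

*(i) $\tilde m_j(v)-m_j(v)=O_p(r_n)$ for each $j$ and each $v\in(-1,1)$.*

*(ii) If $nh\to\infty$ and $nhr_n^2\to0$, then for each regular $x^1$,*

$$\ell(m_1(x^1))\xrightarrow{d}\chi_1^2,\qquad\operatorname{diam}ELCI_\alpha=O_p((nh)^{-1/2}). \tag{4}$$

Call a bandwidth sequence *attainable* if some first stage makes (4) true for each $P\in\mathcal P$, each component, and each regular point.

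**Corollary 3.1.** *Let $\omega$ be identified, let Assumptions 1–4 hold, and let $nh\to\infty$. The bandwidth is attainable if $nhr_n^2\to0$, and is not attainable if $nhr_n^2$ is unbounded. All bandwidths with $nh\to\infty$ and $nh^5\to0$ are attainable if and only if $S(J)=O(J)$.*

**Remark 3.1** (Unknown nuisance quantities)**.** The procedure estimates neither the design density, nor the conditional variance, nor the conditional error density. This advantage of empirical likelihood is retained.

## 4 Number of Lines for Generic Designs

For $N\ge d\ge2$, define $\rho_n$ by the following table. The last column is the resulting ceiling on the order of the bandwidth.

| Design | $\rho_n$ | $(n\rho_n^2)^{-1}$ |
|---|---|---|
| $N=d=2$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $N=d=3$ | $n^{-2/5}(\log n)^{4/5}$ | $n^{-1/5}(\log n)^{-8/5}$ |
| $N=d\ge4$, or $(N,d)=(3,2)$ | $n^{-2/5}(\log n)^{2/5}$ | $n^{-1/5}(\log n)^{-4/5}$ |
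| $N\ge\max\{4,d+1\}$ | $n^{-2/5}$ | $n^{-1/5}$ |

**Theorem 4.1.** *Let $N\ge d\ge2$. Lebesgue almost every $\omega$ is identified and has the following properties.*

*(i) $0<\liminf r_n/\rho_n<\infty$ and $r_n=O(\rho_n\log n)$. In the last row of the table, $r_n=O(\rho_n)$.*

*(ii) If the hypothesis of Theorem 2.1 holds for even one component, then $\rho_n=O(b_n)$.*

*(iii) Under Assumptions 1–4, in each of the three models, all bandwidths with $nh\to\infty$ and $nh^5\to0$ are attainable if and only if*

$$N\ge\max\{4,d+1\}.$$

**Remark 4.1** (Intuition for the threshold)**.** As $k$ varies, $V_k$ behaves like a matrix $V$ of independent entries uniform on the unit circle. Such a matrix has two relevant ways to lose rank. A general linear dependence among the columns imposes $2(N-d+1)$ real conditions. Proportionality of two columns imposes only $N-1$, because the moduli already agree. An inverse squared distance is integrable when the codimension is at least three, which suggests $N\ge d+1$ and $N\ge4$. Lemma A.4 proves that no other degeneracy moves the threshold.

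## 5 Series Least Squares First Stage

We now return to the first stage of Otsu (2011). With $V$ as in Remark 4.1, put

$$G_{N,d}=E\big[\{(V^*V/N)^{-1}\}_{11}\big].$$

**Theorem 5.1.** *Let $N\ge d\ge2$, let $X\sim\Pi$, and let $Y$ be standard normal and independent of $X$. Use the identity link statistic with a kernel satisfying Assumption 4. Let the first stage be additive least squares on an intercept and the $\kappa=2J$ functions $\cos\pi kv$, $\sin\pi kv$ ($1\le k\le J$) of each covariate. Suppose $\kappa=O(n^{3/10})$, $h\to0$, and $\kappa h\to\infty$. For almost every $\omega$ and each $x^1\in(-1,1)$:*

*(i) if $N\ge\max\{4,d+1\}$, then $\ell(m_1(x^1))\xrightarrow{d}G_{N,d}\chi_1^2$, where $N/(N-d+1)\le G_{N,d}<\infty$;*

*(ii) otherwise, $\ell(m_1(x^1))\xrightarrow{p}\infty$.*

**Remark 5.1** (Tuning parameters)**.** The theorem covers $h=n^{-1/4}$ together with any growth rate of $\kappa$ that Otsu allows for mean regression. It does not cover his suggested choice $h\propto n^{-1/3}$, for which $\kappa h\to0$.

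**Remark 5.2** (Size of the distortion)**.** For $d=2$, we have $G_{N,2}=\sum_{p\ge0}E|N^{-1}\sum_l\zeta_l|^{2p}$, with $\zeta_l$ independent and uniform on the circle. This is the expected number of visits to the origin by a random walk on a lattice of dimension $N-1$. The threshold $N=4$ thus corresponds to Pólya's (1921) transience theorem. For $N=4$, the walk moves on the face-centered cubic lattice and rests with probability $1/4$. Watson's (1939) integral gives $G_{4,2}\approx1.793$, so a nominal 95% interval has limiting coverage of about 85.7%.

## 6 Conclusion

On generic parallel lines, plug-in empirical likelihood can keep its full range of undersmoothing bandwidths exactly when $N\ge\max\{4,d+1\}$. A joint density and a positive angle are therefore unnecessary, while identification is insufficient. We have not decided attainability when $nhr_n^2$ is bounded but does not vanish. Our arguments use translation invariance of $\Pi$, and they do not cover curved supports.

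## A Mathematical Appendix

Below, $c$ and $C$ are positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

### A.1 Assumptions

The known constant $B\ge1$ is large enough that the normal errors of Section 2 satisfy Assumption 3.

1. (Design) $X$ has a density $f$ with respect to $\Pi$. It satisfies $1/B\le f\le B$ and is $B$-Lipschitz on each segment.

2. (Components) $|\mu|\le B$. Each $m_j\in C^2[-1,1]$ has integral zero, and $\|m_j\|_{C^2}=\max_{s\le2}\sup|m_j^{(s)}|\le B$.

3. (Errors and link)

   (i) In the mean models, $F\in C^2(\mathbb R)$, $F'>0$, $E[U^2|X]\ge1/B$, and $E[U^4|X]\le B$.

   (ii) In the quantile model, $U$ has a conditional density $f_U(u|x)\le B$ with $f_U(0|x)\ge1/B$. It is $B$-Lipschitz in $u$, and in $x$ on each segment.

4. (Kernel) $K$ is a symmetric density of bounded variation, supported on $[-1,1]$.

### A.2 Proof of Theorem 2.1

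We apply Lemma A.1 below with $\varepsilon=0$. Take $J$ to attain the maximum in (2), and take $j_n$ to maximize $T_j$. Then $T_{j_n}\ge S(J)/d$, so $t_n\ge r_n/\sqrt d$.

For confidence sets, let $\hat\theta_n=\sup C_{n,j_n}$, replaced by zero if it is not finite. Condition (5) then holds for any $\beta\in(1/2,1-\alpha)$. For estimators it is immediate. The conclusion follows. ∎

The lemma combines the usual two-point argument (see, e.g., Low, 1997) with Baire's theorem.

**Lemma A.1.** *For each large $n$, choose $J\ge1$, $\varepsilon\ge0$, and an index $j_n$ such that*

$$T_j=\sum_{k=1}^J\{(A_k+\varepsilon I)^{-1}\}_{jj}\le4T_{j_n}\quad\text{for all }j.$$

*Put $t_n=\min\{J^{-2},(T_{j_n}/n)^{1/2}\}$. Let $\beta>1/2$ and let $\hat\theta_n$ be statistics. Suppose that for each $P\in\mathcal P_0$ there is an integer $R$ with*

$$P\{|\hat\theta_n-m_{j_n}(x^{j_n})|\le Rb_n\}\ge\beta\quad\text{for all }n\ge R. \tag{5}$$

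*Then $t_n=O(b_n)$.*

**Proof.** Write $T=T_{j_n}$, and let $e$ be the $j_n$-th unit vector. Define

$$c_k=\frac{e^{-\mathrm i\pi kx^{j_n}}}{2T}(A_k+\varepsilon I)^{-1}e,\qquad u_j(v)=t_n\sum_{1\le|k|\le J}c_{kj}e^{\mathrm i\pi kv}.$$

The $u_j$ are real because $A_{-k}=\bar A_k$. They integrate to zero, and $u_{j_n}(x^{j_n})=t_n$.

A positive definite matrix $H$ satisfies $|H_{jj'}|^2\le H_{jj}H_{j'j'}$. Hence the Cauchy–Schwarz inequality gives $\sum_k|c_{kj}|\le(T_j/T)^{1/2}\le2$. Also $(A_k+\varepsilon I)^{-1}A_k(A_k+\varepsilon I)^{-1}\le(A_k+\varepsilon I)^{-1}$. Together with (1), these facts yield

$$\|u_j\|_{C^2}\le2\pi^2J^2t_n\le2\pi^2,\qquad n\Big\|\sum_ju_j\Big\|^2\le\frac{nt_n^2}{2T}\le\frac12 .$$

Set $\mu=0$. The tuples $m=(m_1,\ldots,m_d)$ allowed by Assumption 2 form a closed ball $\mathcal M$ in a Banach space. Let $\mathcal M_R$ be the subset on which (5) holds with a given $R$. For each $n$, the law of the sample is continuous in $m$ in total variation, and the inequality defining the event in (5) is weak. So $\mathcal M_R$ is closed by Fatou's lemma.

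These sets cover $\mathcal M$. By Baire's theorem, some $\mathcal M_R$ contains a ball around an interior point $m$ of $\mathcal M$. For sufficiently small fixed $\eta>0$, it therefore contains $m+\eta u$ for every $n$.

The Kullback–Leibler divergence between the sample laws at $m$ and $m+\eta u$ is at most $C\eta^2n\|\sum_ju_j\|^2\le C\eta^2$. By Pinsker's inequality, we can choose $\eta$ so that their total variation distance is below $2\beta-1$. The two corresponding events in (5) must then intersect. This gives $\eta t_n\le2Rb_n$ for all large $n$. ∎

### A.3 Proofs of Theorem 3.1 and Corollary 3.1

All bounds in this subsection hold along any sequence in $\mathcal P$, which gives the uniformity. Part (i) is contained in Lemma A.2.

For (ii), the definition of $J_n$ and (2) imply that, for large $n$,

$$J_n^{-2}\le4r_n,\qquad S(J_n)\le nr_n^2. \tag{6}$$

Hence $hJ_n\le nhr_n^2\to0$. Also $nh^5\to0$, because $r_n\ge cn^{-2/5}$.

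Let $\theta=m_1(x^1)$, and define

$$M_i^0=\mu+\theta+\sum_{j\ge2}m_j(X_i^j),\qquad g_i^0(a)=K_i\psi(Y_i,M_i^0+a-\theta).$$

Since $x^1$ is regular, $K_i\ne0$ places each $X_i^j$ within $h$ of one of $N$ fixed points of $(-1,1)$. Lemma A.2 therefore gives

$$\Delta=\max_{i:K_i\ne0}\Big|\tilde\mu-\mu+\sum_{j\ge2}(\tilde m_j-m_j)(X_i^j)\Big|=O_p(r_n).$$

We first take $W_i=K_i$.

**Limit distribution.** On the kernel window,

$$E[\psi(Y_i,M_i^0)|X_i]=D(X_i)m_1'(x^1)(X_i^1-x^1)+O(h^2),$$

where $D=F'(M)^2$ or $D=f_U(0|\cdot)$. The product $fD$ is Lipschitz on each of the $N$ pieces of the window, and $K$ is symmetric. Thus $Eg_i^0(\theta)=O(h^3)$. Moreover, $Eg_i^0(\theta)^2\asymp h$ and $Eg_i^0(\theta)^4=O(h)$.

Put $s_n^2=nEg_i^0(\theta)^2$. Lyapunov's theorem and Markov's inequality give

$$\frac{\sum_ig_i^0(\theta)}{s_n}\xrightarrow{d}\mathcal N(0,1),\qquad\frac{\sum_ig_i^0(\theta)^2}{s_n^2}\xrightarrow{p}1,\qquad\frac{\max_i|g_i^0(\theta)|}{s_n}\xrightarrow{p}0. \tag{7}$$

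Next, for any bounded nonrandom sequence $a$,

$$\sum_i|g_i(a)-g_i^0(a)|=O_p(nhr_n)=o_p(\sqrt{nh}). \tag{8}$$

In the mean models, the sum is at most $C\Delta\sum_iK_i(1+|U_i|)$ when $\Delta\le1$, and this bound is uniform in $a\in[-B,B]$. In the quantile model, on the event $\Delta\le Rr_n$, the sum is at most

$$\sum_iK_iI\{|Y_i-M_i^0-a+\theta|\le Rr_n\},$$

whose mean is $O(nhRr_n)$. This proves (8).

By (8), all three statements in (7) hold for $g_i(\theta)$. Lemma A.3 (ii) yields the chi-square limit.

**Length.** We have $\sup_{|a|\le B}\sum_ig_i(a)^2=O_p(nh)$. By Lemma A.3 (i), it follows that

$$\sup_{a\in ELCI_\alpha}\Big|\sum_ig_i(a)\Big|=O_p(\sqrt{nh}). \tag{9}$$

In the mean models, write $\delta=a-\theta$. Then

$$\begin{aligned}\sum_i\{g_i^0(a)-g_i^0(\theta)\}={}&\sum_iK_i\{F(M_i^0)-F(M_i^0+\delta)\}F'(M_i^0+\delta)\\&+\int_0^\delta\sum_iK_i\{Y_i-F(M_i^0)\}F''(M_i^0+u)\,du .\end{aligned}$$

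The first term has modulus at least $c|\delta|\sum_iK_i$. In the second, $Y_i-F(M_i^0)=U_i+O(h)$, and

$$E\int_{-2B}^{2B}\Big|\sum_iK_iU_iF''(M_i^0+u)\Big|\,du=O(\sqrt{nh}).$$

So the second term is $O_p(\sqrt{nh})+O(h|\delta|\sum_iK_i)$, uniformly in $\delta$. Since $\sum_iK_i\ge cnh$ with probability tending to one, (7)–(9) give the length bound.

In the quantile model, take $a_\pm=\theta\pm R(nh)^{-1/2}$. For large $n$, the variable $\mp\sum_ig_i^0(a_\pm)$ has mean at least $(cR-o(1))\sqrt{nh}$ and variance at most $Cnh$, where $c$ and $C$ do not depend on $R$. The function $\sum_ig_i(a)$ is nonincreasing in $a$. By (8) and (9), the limiting lower probability of $ELCI_\alpha\subset[a_-,a_+]$ tends to one as $R\to\infty$.

**Local linear weights.** We have $\hat\gamma=O_p(h+(nh)^{-1/2})$. These weights multiply each $g_i(a)$ by $1+o_p(1)$, uniformly in $i$. They change $\sum_ig_i(\theta)$ by

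$$-\hat\gamma\sum_iz_ig_i(\theta)=\hat\gamma\,O_p(\sqrt{nh}+nh^2)=o_p(\sqrt{nh}).$$

Thus (7) and (9) remain valid. The sum is now linear in $a$ with slope $-(1+o_p(1))\sum_iK_i$, so (4) follows. ∎

**Proof of Corollary 3.1.** The first assertion follows from Theorem 3.1 and from Theorem 2.1 with $X\sim\Pi$ and $b_n=(nh)^{-1/2}$.

If $r_n=O(n^{-2/5})$, then $nh^5\to0$ implies $nhr_n^2\to0$. Otherwise, let $L_n=\max_{s\le n}s^{2/5}r_s$, so that $L_n\to\infty$ and $L_n\le n^{2/5}$. The bandwidth $h=n^{-1/5}/L_n$ satisfies $nh\to\infty$ and $nh^5\to0$. But $nhr_n^2=L_n$ for infinitely many $n$, so it is not attainable.

Finally, $S(J)=O(J)$ implies $r_n=O(n^{-2/5})$ by (2). Conversely, suppose $r_n\le Cn^{-2/5}$, and take $n=\lceil(2C)^{5/2}J^5\rceil$. Then $r_n<J^{-2}$, so (2) gives $S(J)\le nr_n^2=O(J)$. ∎

**Lemma A.2.** *For identified $\omega$, under Assumptions 1–3, $\tilde\mu-\mu=O_p(n^{-1/2})$. For each $j$ and $v_0\in(-1,1)$,*

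$$\sup_{|v-v_0|\le1/J_n}|\tilde m_j(v)-m_j(v)|=O_p(r_n).$$

**Proof.** By Chernoff's bound, with probability tending to one, every cell $I$ contains $n_I\ge c\sqrt n$ observations. Condition on an assignment of observations to cells with this property. The cell values $\hat M_I$ are then independent. We claim that

$$\sup_{x\in I}|E\hat M_I-M(x)|\le Cn^{-1/2},\qquad Var(\hat M_I)\le Cn^{-1/2}. \tag{10}$$

The oscillation of $M$ on $I$ is $O(n^{-1/2})$. In the mean models, $\Psi(E[Y|X\in I])$ lies between $\inf_IM$ and $\sup_IM$. A second-order expansion of $\Psi$ gives the bias bound, and its Lipschitz property gives the variance bound.

In the quantile model, the $\tau$-quantile $y_I$ of $Y$ given $X\in I$ also lies between these limits. The corresponding density is Lipschitz and at least $1/(2B)$ on a neighborhood of $y_I$ of fixed size. Hence the truncated quantile function $Q_I$ satisfies

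$$|Q_I(u)-y_I-c_I(u-\tau)|\le C(u-\tau)^2\quad\text{for all }u\in(0,1),\qquad|c_I|\le C.$$

Now $\hat M_I$ is distributed as $Q_I(Z)$, where $Z$ is the $\lceil\tau n_I\rceil$-th order statistic of $n_I$ uniform variables. Both $|EZ-\tau|$ and $E(Z-\tau)^2$ are $O(1/n_I)$. This proves (10).

For nonrandom $w$, we have $(\int_Iw\,d\Pi)^2\le Cn^{-1/2}\int_Iw^2d\Pi$. Therefore (10) implies

$$E\Big(\int w(\hat M-M)\,d\Pi\Big)^2\le C\|w\|^2/n. \tag{11}$$

Since $\int M\,d\Pi=\mu$, the choice $w=1$ proves the first assertion.

Write $J=J_n$. Parseval's identity gives

$$\|w_{j,v}\|^2=\sum_{k\ne0}\chi(k/J)^2(A_k^{-1})_{jj}\le2S(J),\qquad\|\partial_vw_{j,v}\|^2\le2\pi^2J^2S(J).$$

Let $e(v)=\int w_{j,v}(\hat M-M)\,d\Pi$. Its largest modulus on $|v-v_0|\le1/J$ is at most $|e(v_0)|+\int_{v_0-1/J}^{v_0+1/J}|e'|$. By (11) and (6), this has mean $O(r_n)$.

It remains to bound the bias. For $k\ne0$, the vector of $k$-th Fourier coefficients of the functions $M(\xi_l(\cdot))$ equals $V_k$ times that of the $m_j$. Consequently,

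$$\int w_{j,v}M\,d\Pi=\int_{\mathbb R}m_j(\langle v-z/J\rangle)\phi(z)\,dz,$$

where $\phi$ is the even Schwartz function with $\int\phi(z)e^{-\mathrm i\pi sz}dz=\chi(s)$. For $v$ in a compact subset of $(-1,1)$ and every real $y$,

$$|m_j(\langle v+y\rangle)-m_j(v)-m_j'(v)y|\le Cy^2.$$

Since $\int\phi=1$ and $\int z\phi(z)\,dz=0$, the bias is $O(J^{-2})=O(r_n)$. ∎

The next lemma is standard (see Owen, 2001).

**Lemma A.3.** *Let $\ell$ be the empirical likelihood ratio formed from $g_1,\ldots,g_n$. Put $s^2=\sum_ig_i^2>0$ and $Z=\sum_ig_i/s$.*

*(i) $\ell\ge|Z|-1/2$.*

*(ii) If $Z=O_p(1)$ and $\max_i|g_i|/s\xrightarrow{p}0$, then $\ell=Z^2+o_p(1)$.*

**Proof.** For (i), take $\lambda=\operatorname{sign}(Z)/(2s)$ and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. For (ii), the concave function $2\sum_i\log(1+ug_i/s)$ equals $2uZ-u^2+o_p(1)$, uniformly for $u$ in compact sets. Concavity confines its maximizer to $[Z-1,Z+1]$ with probability tending to one, and the result follows. ∎

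### A.4 Proof of Theorem 4.1

Regard $\omega$ as uniformly distributed, and write $A_k=A(k\omega)$. Each $A_k$ has the law of $A=V^*V/N$. Let $\lambda_k$ and $\lambda$ be their least eigenvalues. By Lemma A.4, almost every $\omega$ is identified. Constants in almost sure statements may depend on $\omega$.

**Averaging over frequencies.** Let $D=Nd$, $0<\varepsilon\le1$, and $q_\varepsilon(\omega)=\{(A(\omega)+\varepsilon I)^{-1}\}_{jj}$. Its mean $G(\varepsilon)$ does not depend on $j$, and $G(\varepsilon)\uparrow G_{N,d}$ as $\varepsilon\downarrow0$.

The derivatives of $q_\varepsilon$ of order $D+1$ are $O(\varepsilon^{-D-2})$. So its Fourier coefficient at $p\in\mathbb Z^D\setminus\{0\}$ is $O(\varepsilon^{-D-2}|p|^{-D-1})$. Summing a geometric series and using $\min\{1,y\}\le\sqrt y$, we also have

$$\Big|\frac1J\sum_{k=1}^Je^{\mathrm i\pi kp\cdot\omega}\Big|\le J^{-1/2}|\sin(\pi p\cdot\omega/2)|^{-1/2}.$$

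The series $\sum_{p\ne0}|p|^{-D-1}|\sin(\pi p\cdot\omega/2)|^{-1/2}$ has finite mean, so it is almost surely finite. Take $\varepsilon_J=J^{-\delta}$ with $\delta=1/(4D+8)$. Almost surely, for every $j$,

$$\frac1J\sum_{k=1}^J\{(A_k+\varepsilon_JI)^{-1}\}_{jj}=G(\varepsilon_J)+O(J^{-1/4}). \tag{12}$$

**The last row.** By Lemma A.4, $\Pr\{\lambda\le y\}\le Cy^{5/4}$. Hence $E\lambda^{-9/8}<\infty$ and $G_{N,d}<\infty$. Replacing $\varepsilon_J$ by zero increases the left side of (12) by at most

$$J^{-1-\delta/8}\sum_{k=1}^J\lambda_k^{-9/8}.$$

The series $\sum_kk^{-1-\delta/8}\lambda_k^{-9/8}$ has finite mean. By Kronecker's lemma, the increase tends to zero almost surely. Thus

$$\frac1J\sum_{k=1}^J(A_k^{-1})_{jj}\to G_{N,d}\quad\text{for every }j. \tag{13}$$

This gives $r_n\asymp n^{-2/5}$. Part (ii) follows from Lemma A.1 with $\varepsilon=0$, $J\asymp n^{1/5}$, and $j_n$ equal to the given component.

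**Lower bounds in the other rows.** Put $\nu=2$ in the second row and $\nu=1$ in the third. By Lemma A.4, $\Pr\{\lambda\le y\}\asymp y\log^{\nu-1}(1/y)$ for small $y$. Therefore, for small $\varepsilon$,

$$G(\varepsilon)=d^{-1}E\operatorname{tr}(A+\varepsilon I)^{-1}\asymp E(\lambda+\varepsilon)^{-1}\asymp\log^\nu(1/\varepsilon).$$

By (12), the sums $T_j$ of Lemma A.1 with $\varepsilon=\varepsilon_J$ are asymptotically equal to one another and have order $J\log^\nu J$. Taking $J\asymp(n/\log^\nu n)^{1/5}$ proves (ii). Since $S(J)\ge T_1$, it also gives $r_n\ge c\rho_n$.

In the first row, $\lambda_k=1-|\cos(k\vartheta)|$, where $\vartheta=\pi(\omega_{11}-\omega_{12}-\omega_{21}+\omega_{22})/2$. Dirichlet's theorem supplies $k\le J$ with $\lambda_k\le CJ^{-2}$. With $\varepsilon=0$, we have $T_1=T_2=S(J)/2\ge cJ^2$. Taking $J\asymp n^{1/6}$ gives the same two conclusions.

In all three rows $G_{N,d}=\infty$, and (12) shows that (13) still holds.

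**Upper bounds in the other rows.** For every $J$, monotonicity in (2) gives

$$r_n\le\max\{J^{-2},\sqrt{S(J)/n}\}. \tag{14}$$

By Markov's inequality and Lemma A.4, for $y\ge2$,

$$\Pr\{S(J)>y\}\le\frac JyE\min\{d/\lambda,y\}\le\begin{cases}CJy^{-1/2}&\text{(first row)},\\CJy^{-1}\log^\nu y&\text{(second and third rows)}.\end{cases}$$

Apply the Borel–Cantelli lemma along powers of two and use monotonicity of $S$. Almost surely, $S(J)=O(J^2\log^3J)$ in the first row, and $S(J)=O(J\log^{\nu+2}J)$ in the next two. By (14), $r_n=O(\rho_n\log n)$.

Let $\sigma(J)=J^2$ in the first row and $\sigma(J)=J\log^\nu J$ in the next two. The same tail bound shows that $S(J)/\sigma(J)$ is tight. By Fatou's lemma, its lower limit is almost surely finite. Along a subsequence on which it is bounded, take $n=\lceil J^4\sigma(J)\rceil$ in (14). This gives $r_n=O(J^{-2})=O(\rho_n)$ along that subsequence, and completes (i).

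Finally, (13) shows that $S(J)=O(J)$ exactly in the last row. Part (iii) follows from Corollary 3.1. ∎

**Lemma A.4.** *Let $V$ be an $N\times d$ matrix of independent entries uniform on the unit circle, and let $s$ be its least singular value. As $t\downarrow0$:*

*(i) $\Pr\{s\le t\}\asymp t^{N-1}$ if $d=2$ and $N\ge2$;*

*(ii) $\Pr\{s\le t\}\asymp t^2\log(1/t)$ if $N=d=3$;*

*(iii) $\Pr\{s\le t\}\asymp t^2$ if $N=d\ge4$;*

*(iv) $\Pr\{s\le t\}=O(t^{5/2})$ if $N\ge d+1\ge4$.*

**Proof of (i).** The variables $\zeta_l=\bar V_{l1}V_{l2}$ are independent and uniform on the circle. We have $s^2/N=1-|N^{-1}\sum_l\zeta_l|$, and

$$1-\Big|\frac1N\sum_l\zeta_l\Big|^2=\frac1{N^2}\sum_{l<l'}|\zeta_l-\zeta_{l'}|^2.$$

Thus $s\asymp\max_l|\zeta_l-\zeta_1|$, which gives the claim.

**Proof of (ii).** Multiply rows and columns by numbers of modulus one so that the first row and column consist of ones. The other four entries remain independent and uniform. Fixed invertible row and column operations then reduce $V$ to $\operatorname{diag}(1,H)$, where

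$$H=\begin{pmatrix}e^{2\mathrm i\theta_1}-1&e^{2\mathrm i\theta_2}-1\\e^{2\mathrm i\theta_3}-1&e^{2\mathrm i\theta_4}-1\end{pmatrix}$$

and the angles are independent and uniform on $[0,\pi)$. Hence $s\asymp|\det H|/\max|H_{jj'}|$.

The event $\{|H_{11}|\ge1,\ |H_{12}H_{21}|\le t,\ |H_{22}|\le t\}$ implies $s\le Ct$. Its probability is at least $ct^2\log(1/t)$, which proves the lower bound.

For the upper bound, symmetry allows us to suppose that $H_{11}$ has the largest modulus. Then $s\asymp|e^{2\mathrm i\theta_4}-\zeta|$, where

$$\zeta=1+\frac{H_{12}H_{21}}{H_{11}}=1+2\mathrm i\,\frac{\sin\theta_2\sin\theta_3}{\sin\theta_1}\,e^{\mathrm i(\theta_2+\theta_3-\theta_1)}.$$

The identity

$$\sin\theta_2\sin\theta_3-\sin\theta_1\sin(\theta_2+\theta_3-\theta_1)=\sin(\theta_1-\theta_2)\sin(\theta_1-\theta_3)$$

gives

$$|\zeta|^2-1=4u(\theta_2)u(\theta_3),\qquad u(\theta)=\frac{\sin\theta\,\sin(\theta_1-\theta)}{\sin\theta_1}.$$

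Since $|\sin\theta_1|\le|\sin\theta|+|\sin(\theta_1-\theta)|$, we have $|u(\theta)|\ge\frac12\min\{|\sin\theta|,|\sin(\theta_1-\theta)|\}$. Given $\theta_1$, the two factors are independent, and each has modulus below $y$ with probability at most $Cy$. So $||\zeta|-1|\le Ct$ has probability $O(t\log(1/t))$.

Given $\zeta$, the further condition $|e^{2\mathrm i\theta_4}-\zeta|\le Ct$ has probability $O(t)$. Both conditions are necessary for $s\le t$, so the upper bound follows.

**Proof of the upper bounds in (iii) and (iv).** Suppose $s\le t$ with $t$ small. There is $x^0\in\mathbb C^d$ with $\max_j|x_j^0|=1$ and $|Vx^0|\le\sqrt d\,t$. At the cost of a constant factor in probability, we may suppose that $x_1^0=1$ and that $x_2^0$ has the next largest modulus. The inequality $|(Vx^0)_1|\ge1-\sum_{j\ge2}|x_j^0|$ then gives $|x_2^0|\ge1/(2d)$.

Every $x$ with $x_1=1$ and $\max_j|x_j-x_j^0|\le t$ satisfies $|Vx|\le Ct$ and lies in

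$$\mathbb D=\{x:x_1=1,\ |x_2|\ge1/(4d),\ \max_j|x_j|\le2\}.$$

These points have volume $(\pi t^2)^{d-1}$. By Markov's inequality and independence of the rows,

$$\Pr\{s\le t\}\le Ct^{-2(d-1)}\int_{\mathbb D}p(x)^Ndx,\qquad p(x)=E\exp\Big(-\frac{|(Vx)_1|^2}{2t^2}\Big). \tag{15}$$

Let $\mathcal J$ be the Bessel function of order zero. It is the radial characteristic function of the uniform law on the circle, and $|\mathcal J(y)|\le C(1+y)^{-1/2}$. Fourier inversion of the Gaussian gives

$$p(x)=t^2\int_0^\infty e^{-t^2y^2/2}\prod_{j=1}^d\mathcal J(y|x_j|)\,y\,dy .$$

The Hankel transform $\mathcal Hq(r)=\int_0^\infty\sqrt{ry}\,\mathcal J(ry)q(y)\,dy$ is an isometry of $L_2(0,\infty)$. Its kernel is bounded, so it also maps $L_1$ boundedly to $L_\infty$. By the Riesz–Thorin theorem, it maps $L_{N/(N-1)}$ boundedly to $L_N$.

With $r=|x_2|$, we have $\sqrt r\,p(x)=t^2\mathcal Hq(r)$, where

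$$q(y)=e^{-t^2y^2/2}\sqrt y\,\mathcal J(y)\prod_{j\ge3}\mathcal J(y|x_j|).$$

Set $b=7/(4N)$, which is below $1/2$ because $N\ge4$. On $\mathbb D$,

$$|q(y)|\le Ce^{-t^2y^2/2}(1+y)^{-(d-2)b}\prod_{j\ge3}|x_j|^{-b}.$$

In (15), first integrate over $x_2$ using the bound for $\mathcal H$; here $r$ is bounded away from zero and infinity. Then integrate over $x_3,\ldots,x_d$, which is possible because $bN<2$. We obtain

$$\Pr\{s\le t\}\le Ct^{2(N-d+1)}\Big(\int_0^\infty e^{-t^2y^2/2}(1+y)^{-\eta}dy\Big)^{N-1},\qquad\eta=\frac{7(d-2)}{4(N-1)}.$$

If $N=d\ge4$, then $\eta\ge7/6$ and the bound is $O(t^2)$. If $N=d+1$, the bound is $O(t^{11/4})$ for $d=3$, $O(t^{7/2})$ for $d=4$, and $O(t^4)$ for $d\ge5$. Adding rows cannot decrease $s$, so (iv) follows.

**Proof of the lower bound in (iii).** Let $\zeta=e^{2\pi\mathrm i/d}$. Define $V^0$ by $V^0_{lj}=\zeta^{lj}$ for $l<d$ and $V^0_{dj}=\zeta^j$. It has rank $d-1$, and its kernel is spanned by the vector of ones. With the first $d-1$ rows held fixed, $\det V$ is therefore a nonzero multiple of $\sum_jV_{dj}$.

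At $V^0$, the derivatives of this sum with respect to the phases in the last row are $\mathrm i\zeta^j$. They span $\mathbb C$ over $\mathbb R$. By the implicit function theorem, the set $\{|\det V|\le t\}$ has measure at least $ct^2$ within a small fixed neighborhood of $V^0$. On that neighborhood the other singular values are bounded away from zero, so $s\le C|\det V|$. ∎

### A.5 Proof of Theorem 5.1

We have $\{(V^*V/N)^{-1}\}_{11}=N/\varrho^2$, where $\varrho$ is the distance from the first column to the span of the others. That column has identity covariance, so $E\varrho^2=N-d+1$. Jensen's inequality gives the lower bound on $G_{N,d}$.

Fix $\omega$ for which the conclusions of Appendix A.4 hold. In particular, (13) holds and $S(J)=O(J^2\log^3J)=o(n)$.

Let $\mathbb S$ be the space fitted in the first stage, and let $\Phi$ be the vector of a real $L_2(\Pi)$-orthonormal basis of $\mathbb S$. For $g\in\mathbb S$, let $g_1$ be its centered first component, and put $g_-=g-g_1$. Define $\Phi_-$ entrywise. On the lines,

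$$|\Phi|^2\le N(2J+1),\qquad|\Phi_-|^2\le CS(J). \tag{16}$$

The first bound holds because $g$ is a trigonometric polynomial of degree $J$ on each line. For the second, the inequality $|c_{kj}|^2\le(A_k^{-1})_{jj}\,c_k^*A_kc_k$ and (1) give $\sup|g_j|^2\le2S(J)\|g\|^2$.

Let $\hat Q=n^{-1}\sum_i\Phi(X_i)\Phi(X_i)'$. By (16), the squared Frobenius norm of $\hat Q-I$ has mean $O(J^2/n)=o(1)$. The true value of $m_1(x^1)$ is zero, and

$$g_i(0)=W_i\{Y_i-\Phi_-(X_i)'\hat\beta\},\qquad\hat\beta=\hat Q^{-1}\frac1n\sum_i\Phi(X_i)Y_i .$$

Write $k_h(X)=K((X^1-x^1)/h)$ and $\sigma_h^2=\|k_h\|^2=\frac h2\int K^2$.

**Denominator.** Given the covariates, $\sum_i\{g_i(0)-W_iY_i\}^2$ has mean $O_p(hS(J))=o_p(nh)$. Since $X^1$ is uniform, $\hat\gamma=O_p((nh)^{-1/2})$. It follows that

$$\frac{\sum_ig_i(0)^2}{n\sigma_h^2}\xrightarrow{p}1,\qquad\max_i|g_i(0)|=o_p(\sqrt{nh}). \tag{17}$$

**Numerator.** Given the covariates, $n^{-1/2}\sum_ig_i(0)$ is centered normal with variance

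$$\hat v=\frac1n\sum_iW_i^2-2\hat b'\hat Q^{-1}\hat c+\hat b'\hat Q^{-1}\hat b,$$

where $\hat b=n^{-1}\sum_iW_i\Phi_-(X_i)$ and $\hat c=n^{-1}\sum_iW_i\Phi(X_i)$. Let $b=E[k_h\Phi_-]$. By (16), Chebyshev's inequality, and the rate of $\hat\gamma$,

$$|\hat b-b|+|\hat c-E[k_h\Phi]|=O_p(\sqrt{hS(J)/n})=o_p(\sqrt h). \tag{18}$$

The population counterpart of $\hat v$ is $v=\|k_h-b'\Phi\|^2$. The Fourier terms of $k_h$ with frequencies $|k|>J$ are orthogonal to $\mathbb S$. The remaining part of $k_h-b'\Phi$ lies in $\mathbb S$, where it represents the functional

$$g\mapsto E[k_hg]-E[k_hg_-]=E[k_hg_1].$$

Let $\varphi$ be the characteristic function of $K$. Computing the norm of this functional from (1), we get

$$v=\frac{h^2}2\sum_{k=1}^J\varphi(\pi kh)^2(A_k^{-1})_{11}+\frac{h^2}2\sum_{k>J}\varphi(\pi kh)^2. \tag{19}$$

Since $(A_k^{-1})_{11}\ge1$, we have $v\ge\sigma_h^2-h^2/4$. Also $|b|\le\sqrt v+\sigma_h$ and $|E[k_h\Phi]|\le\sigma_h$. Thus (18) and the convergence of $\hat Q$ imply $\hat v/v\xrightarrow{p}1$.

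Suppose $G_{N,d}<\infty$. By (13), the measure with mass $h(A_k^{-1})_{11}$ at each point $kh$ converges on bounded intervals to $G_{N,d}$ times Lebesgue measure. Bounded variation of $K$ gives $|\varphi(y)|\le C/|y|$. Summation by parts and $S(J)=O(J)$ then bound the contribution of $k>R/h$ to (19) by $Ch/R$. Since $Jh\to\infty$,

$$\frac vh\to\frac{G_{N,d}}2\int_0^\infty\varphi(\pi y)^2dy=\frac{G_{N,d}}2\int K^2 .$$

So $v/\sigma_h^2\to G_{N,d}$. Part (i) follows from (17) and Lemma A.3 (ii).

If $G_{N,d}=\infty$, keep only the terms $k\le c/h$ in (19), with $c$ so small that $\varphi\ge1/2$ on $[0,\pi c]$. Then (13) gives $v/\sigma_h^2\to\infty$. Part (ii) follows from (17) and Lemma A.3 (i). ∎
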